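\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\FP}{F\!P}
\newcommand{\Lr}{L^{\mathrm{r}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter
\title{How Much Can Randomized Thresholds Improve Intrusion Detection in Dynamical Environments?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Can Randomized Thresholds Improve Intrusion Detection?}
\institute{}
\maketitle

\begin{abstract}
The threshold of an anomaly detector trades false alarms against the damage done before an attack is noticed. Ghafouri et al.\ modeled this trade-off as a game with time-varying damage, computed optimal deterministic thresholds, and proposed randomized thresholds as a next step. We bound how far randomization can lower the defender's expected loss below their optimum, against an attacker who knows the defender's distribution but observes nothing about the draw.

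For fixed thresholds, the largest possible gain is exactly a factor $e/(e-1)$. For adaptive thresholds and one attack type, the gain is at most $2+\theta$. Here $\theta$ is the largest false-alarm cost of one detection delay divided by the cost of a threshold change, capped at~$1$. We construct instances with $\theta\to0$ whose gain tends to~$2$, so the bound is sharp in that limit. With $K$ attack types that may have different detection delays, no constant bound holds: over $T$ timesteps, the largest gain is $\Theta\big(\sqrt{\log(1+\min\{K,\log T\})}\big)$. The proof also gives a polynomial-time algorithm that approximates the optimal deterministic loss within a factor of this order.
\end{abstract}

\section{Introduction}

An operator who monitors a cyber-physical system has to decide how sensitive its anomaly detector should be. A low threshold exposes attacks quickly but causes false alarms, and the right balance shifts as the system becomes more or less critical. Ghafouri, Abbas, Laszka, Vorobeychik, and Koutsoukos~\cite{source} formulated this decision as a Stackelberg game. The defender commits to a threshold for every timestep and pays for false alarms and threshold changes. The attacker then chooses when to strike. They computed optimal fixed and adaptive thresholds in polynomial time, and later extended the game to several attack types~\cite{journal}.

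These thresholds are optimal among deterministic strategies. A deterministic schedule reveals its weakest moment, and~\cite{source} closes by proposing a moving target defense that randomizes the thresholds. In a related one-period game, Umsonst et al.~\cite{umsonst} characterize when an equilibrium with a random threshold exists. To our knowledge, the size of the possible gain in the games of~\cite{source,journal} has not been bounded.

We prove lower bounds on the loss of every randomized defense, and we construct examples that meet them. In the game of~\cite{source}, randomizing a fixed threshold gains at most a factor $e/(e-1)$, which is tight. Randomizing an adaptive threshold gains at most a factor~$3$, for every horizon, damage function, and detector. The bound falls to~$2$ as the false-alarm cost of one detection delay becomes negligible compared with the cost of a threshold change. In that limit it is tight, even for a false-positive rate of $1/(\text{delay}+1)$. Outside that limit we do not determine the exact constant.

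The answer changes when different attack types take different times to detect. The gain is then unbounded, but it grows very slowly. With an unrestricted number of types, its exact order over $T$ timesteps is $\sqrt{\log\log T}$. All of our results concern expected losses and an attacker who does not observe the realized thresholds.

Sections~2 and~3 define the model and the gain from randomization. Section~4 proves the bounds, and Section~5 evaluates them on examples. Section~6 reviews related work, and Section~7 concludes.

\section{System Model}

We use the model of~\cite{source} with the attack types of~\cite{journal}. The original model is the case of one type, and there we omit the type from the notation. Logarithms are to base~$2$. Table~\ref{tab:symbols} collects the main symbols.

\begin{table}[h]
\centering
\caption{List of Symbols}
\label{tab:symbols}
\begin{tabular}{|c|l|}
\hline
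Symbol & Description\\ \hline\hline
$T$, $K$ & numbers of timesteps and attack types\\
$\calD(k,\lambda)$ & damage at timestep $k$ from an attack of type $\lambda$\\
$\delta(\eta,\lambda)$ & delay in detecting type $\lambda$ at threshold $\eta$\\
$c(\eta)$ & false-alarm cost per timestep at threshold $\eta$\\
$C_d$ & cost of one threshold change\\
$B$, $P$ & operating cost and damage of a randomized defense\\
$L^*$, $\Lr$ & optimal deterministic and randomized losses\\ \hline
\end{tabular}
\end{table}

\subsection{Attack Model}
An attack consists of a starting time $k_a\in\{1,\dots,T\}$ and one of $K$ types $\lambda$. It causes damage $\calD(k,\lambda)\ge0$ at every timestep $k$ from $k_a$ until it is detected, including the timestep of detection.

\subsection{Detector}
The detector has a finite set of real thresholds. Threshold $\eta$ has a false-positive rate $\FP(\eta)\in[0,1]$, which is nonincreasing in $\eta$. For each type, it has an integer delay $\delta(\eta,\lambda)\ge0$, which is nondecreasing in $\eta$. A false alarm costs $C\ge0$, and we write $c(\eta)=C\cdot\FP(\eta)$. A threshold change costs $C_d\ge0$.

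\section{Problem Statement}

\subsection{Deterministic Thresholds}

\subsubsection{Strategic Choices.}
The defender selects a \emph{schedule} $\veta=(\eta_1,\dots,\eta_T)$, also called an adaptive threshold. A fixed threshold is a constant schedule. The schedule \emph{changes} at step $k\geq2$ if $\eta_k\ne\eta_{k-1}$. The attack $(k_a,\lambda)$ is detected at
\[
\sigma=\min\{k\mid \delta(\eta_k,\lambda)\le k-k_a\},
\]
and we set $\sigma=T$ if it is never detected. Lowering a threshold or starting the attack earlier never increases $\sigma$.

\subsubsection{Defender's Loss and Attacker's Payoff.}
If $\veta$ has $N$ changes, its \emph{operating cost} and the attacker's payoff are
\[
TC(\veta)=N\cdot C_d+\sum_{k=1}^T c(\eta_k),\qquad
\calP(\veta,k_a,\lambda)=\sum_{k=k_a}^{\sigma}\calD(k,\lambda).
\]
The \emph{damage} of $\veta$ is the largest payoff of an attack, and its \emph{loss} is its operating cost plus its damage. We write $L^*$ for the minimum loss of a schedule and $L^*_{\mathrm{fix}}$ for the minimum over constant schedules. These are the optima studied in~\cite{source}.

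\subsection{Randomized Thresholds}

\begin{definition}
(Randomized Defense): A randomized defense is a probability distribution over schedules. Its operating cost and damage are
\[
B=\E\,TC(\veta),\qquad P=\max_{k_a,\lambda}\E\,\calP(\veta,k_a,\lambda),
\]
and its loss is $B+P$. The minimum loss is denoted by $\Lr$, and the minimum over distributions on constant schedules by $\Lr_{\mathrm{fix}}$.
\end{definition}

Thresholds at different timesteps may be arbitrarily correlated.

\begin{definition}
(Gain from Randomization): The gain is $L^*/\Lr$ for adaptive thresholds and $L^*_{\mathrm{fix}}/\Lr_{\mathrm{fix}}$ for fixed thresholds, where $0/0=1$. The largest gain of a class of instances is the supremum of their gains.
\end{definition}

There are finitely many schedules, and $B$ and $P$ are continuous in the distribution. When bounding the gain from above, we may therefore assume that the defense is uniform on a list of $n$ schedules, possibly with repetitions.

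\section{Limits of Randomized Thresholds}

Two of our examples use the following damage pattern. For an integer $R\ge2$, a \emph{comb} of spacing $g$ and weight $x$ consists of $R$ timesteps, called teeth, that are $g$ apart. Each tooth has damage $x/R$, and the steps between teeth have none. Suppose that the delay is constantly $\delta$ on the comb. If $\delta+1\ge Rg$, an attack at the first tooth collects all of $x$. If $\delta+1\le g$, every attack collects at most one tooth.

\subsection{Fixed Threshold}

\begin{proposition}\label{prop:fixed}
Every instance satisfies $\Lr_{\mathrm{fix}}\ge(1-1/e)L^*_{\mathrm{fix}}$. The constant is best possible, even for one attack type.
\end{proposition}

\begin{proof}
Let $\eta(u)$, $0<u<1$, be the quantile function of a random fixed threshold. The random threshold is at least $\eta(u)$ with probability at least $1-u$, so the fixed threshold $\eta(u)$ has damage at most $P/(1-u)$. Its operating cost integrates to $B$ over $(0,1)$. Since $\int_0^{1-1/e}du/(1-u)=1$, its average loss over $u\in(0,1-1/e)$ is at most $(B+P)/(1-1/e)$.

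For tightness, let $R=n$ and $q_0=\lceil n/e\rceil$. For each $q\in\{q_0,\dots,n\}$, create a threshold with delay $R^{n+1-q}-1$ and a comb of spacing $R^{n-q}$ and weight $n/q$. Separate the combs by $R^{n+1}$ steps without damage. Choose $C$ and $\FP$ so that the threshold with index $q$ has operating cost $n/q_0-n/q$. This threshold loses all of comb $q$, so $L^*_{\mathrm{fix}}\ge n/q_0$, which tends to $e$.

Now draw index $q_0$ with probability $q_0/n$ and each other index with probability $1/n$. An attack on comb $q$ collects more than one tooth only if the index is at most $q$, which has probability $q/n$. Hence $P\le1+e/R$. Moreover,
\[
B=\frac1n\sum_{q=q_0}^n\Big(\frac n{q_0}-\frac nq\Big)\longrightarrow e-2,
\]
so $\Lr_{\mathrm{fix}}\le e-1+o(1)$. \qed
\end{proof}

\subsection{Adaptive Threshold}

In this subsection, the delay $\delta(\eta)$ does not depend on the attack type. This covers the game of~\cite{source}. Define
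\[
\theta=\min\Big\{1,\ \max_\eta\frac{\delta(\eta)\,c(\eta)}{C_d}\Big\},
\]
with $\theta=0$ if $C_d=0$. The numerator is the cost of the false alarms expected during one detection delay.

\begin{theorem}\label{thm:upper}
If all attack types have the same delay function, then
\[
\Lr\ge\frac{L^*}{2+\theta}\ge\frac{L^*}3 .
\]
Moreover, for every randomized defense and every $p\in(0,1)$, some schedule has operating cost at most $(1+\theta)B/p$ and damage at most $P/(1-p)$.
\end{theorem}

The argument for Proposition~\ref{prop:fixed} cannot be applied separately at each timestep. A defense that lowers its threshold briefly at random times may detect attacks quickly, although its median threshold is always high. The median may also change far more often than any one schedule does. We address the first difficulty by ranking schedules according to the attacks they have already detected. We address the second by building many schedules at once and keeping the cheapest.

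For a schedule with delays $\delta_k=\delta(\eta_k)$, define its \emph{lag} by
\[
m_0=\delta_1,\qquad m_k=\min\{m_{k-1}+1,\ \delta_k\}.
\]
Up to initialization and indexing, this is the state of the dynamic program in~\cite{source}. By induction, $k-m_k=\max_{1\le j\le k}(j-\delta_j)$. Thus, an attack starting at $k_a$ is detected by step $k$ if and only if $m_k\le k-k_a$.

\begin{lemma}\label{lem:merge}
Given $n$ input schedules and $1\le r\le n$, there are $r$ output schedules with the following properties.
\begin{enumerate}
\item At every step, the lag of each output is at most the $r$th smallest input lag.
\item The total operating cost of the outputs is at most $1+\theta$ times that of the inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
At step $k$, call an input \emph{drifting} if $\delta_k>m_{k-1}$, \emph{steady} if $\delta_k=m_{k-1}$, and \emph{dropping} if $\delta_k<m_{k-1}$. A drifting input has $m_k=m_{k-1}+1$, and any other input has $m_k=\delta_k$. All inputs are steady at step~$1$.

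A dropping input changes at step $k$, because $\delta_k<m_{k-1}\le\delta_{k-1}$. An input also changes at the first step $k$ of every maximal run of drifting steps, because then $\delta_k>m_{k-1}=\delta_{k-1}$.

\paragraph{1) Construction.}
We keep $r$ tokens on distinct inputs with the $r$ smallest lags. At each step $k\ge2$, update the lags in two stages: first raise those of the drifting inputs, then lower those of the dropping inputs. After each stage, select $r$ inputs with the smallest lags, breaking ties in favor of occupied inputs. Move the tokens from inputs that are no longer selected to the newly selected ones. Each token defines an output, which at step $k$ uses the threshold of the input on which the token ends that step.

Suppose that a token moves from $i$ to $i'$. Before the stage, the lag of $i$ was at most that of $i'$, and afterwards it is strictly larger. In the first stage, this means that $i$ is drifting, $i'$ is not, and their lags at step $k-1$ were equal. In the second stage, it means that $i'$ is dropping. In particular, \emph{no token ever moves onto a drifting input}.

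We claim that the lag of an output is at most the lag of the input holding its token. This is clear at step~$1$. If the token stays, the recursion for the lag preserves the claim. If it moves, its final input has $m_k=\delta_k$, and the output uses the same delay. This proves the first property.

\paragraph{2) Operating Cost.}
The tokens occupy distinct inputs, so the outputs pay no more for false alarms than the inputs do. Whenever an output changes at step $k$, charge that change to the input on which its token ends the step, provided that this input also changes at $k$. No input change is charged twice. Call the uncharged output changes \emph{critical}.

Consider a critical change at step $k$. The token moved, and its final input $i'$ does not change, so $i'$ is not dropping. Hence the token moved only in the first stage, from a drifting input $i$ to the steady input $i'$. Let $k_0\le k$ be the first step of the current drifting run of $i$. The token has occupied $i$ since the end of step $k_0-1$, and no token can enter $i$ during the rest of the run. Each drifting run therefore yields at most one critical change. It follows that there are no more critical changes than input changes. It remains to pay for each critical change with at most $\theta C_d$.

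One option is to keep the change and pay $C_d$. The other is to make it earlier. Let $\eta$ be the threshold of $i'$ at step $k$, and let the output use $\eta$ on all of $[k_0,k]$. Since $i'$ is steady, $\delta(\eta)$ equals the common lag of $i$ and $i'$ at step $k-1$. This lag is at least $k-k_0$, because $i$ has drifted since $k_0$. The added false-alarm cost is thus at most
\[
(k-k_0)\,c(\eta)\le\delta(\eta)\,c(\eta).
\]
Within $[k_0,k]$, the output now changes at most at $k_0$. We charge this to the change of $i$ at $k_0$, which no other output uses. The claim on lags still holds, because on $[k_0,k-1]$ the lag of $i$ rises by one per step and no lag can rise faster.

The intervals $[k_0,k]$ of one token are disjoint, so these modifications do not interfere. The cheaper option costs at most $\min\{C_d,\delta(\eta)c(\eta)\}\le\theta C_d$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
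Let the defense be uniform on $n$ schedules, and apply Lemma~\ref{lem:merge} with $r=\lceil pn\rceil$. The cheapest output has operating cost at most $(1+\theta)nB/r\le(1+\theta)B/p$.

Consider an attack that ends at $\sigma$ against this output. If $\sigma>k_a$, the output's lag at step $\sigma-1$ exceeds $\sigma-1-k_a$, and so do the lags of at least $n-r+1$ inputs. Against these inputs, the attack lasts at least until $\sigma$. The same is trivially true if $\sigma=k_a$. Since $n-r+1>(1-p)n$, the payoff against the output is at most $P/(1-p)$. For $p=(1+\theta)/(2+\theta)$, the loss is at most $(2+\theta)(B+P)$. \qed
\end{proof}

Next, we show that the constant $2$ cannot be lowered.

\begin{theorem}\label{thm:two}
For every $\varepsilon>0$, there is an instance with one attack type, $C_d>0$, and $\theta<\varepsilon$ whose gain exceeds $2-\varepsilon$. In this instance, all delays $\delta\in\{0,\dots,T-1\}$ are attainable, and delay $\delta$ has false-positive rate $1/(\delta+1)$.
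\end{theorem}

In the construction, the system runs ever faster, so the range of useful thresholds keeps moving. A deterministic defender must replace a threshold before it becomes unsafe. A randomized defender can keep it longer, because the attacker does not know its age.

\begin{proof}
Let $n\ge10$, and set
\[
R=16n^5,\qquad C=4R^{-n-1},\qquad C_d=1/n,\qquad h(\ell)=R^{n^2+n-\ell}.
\]
Then $\theta\le C/C_d$, which tends to $0$. The \emph{level} of a delay $\delta$ is the real number $\ell$ with $\delta+1=h(\ell)$. Level $\ell$ costs $C/h(\ell)$ per step.

The horizon consists of phases $t=1,\dots,n^2$. Phase $t$ consists of $4n$ rounds, and each round consists of cells $q=1,\dots,n-1$ of length $h(t)$. Cell $q$ begins with a comb of spacing $h(t+q+1)$ and weight $n/q$, and it has no other damage. A level of at most $t+q$ loses this whole comb, whereas a level of at least $t+q+1$ loses at most one tooth.

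\paragraph{1) A Randomized Defense.}
Draw a uniform residue $U$ modulo $n$. Throughout phase $t$, use the level in $\{t+1,\dots,t+n\}$ that is congruent to $U$. The level changes at each phase boundary with probability $1/n$, so the expected cost of changes is at most $1$. Phase $t$ has at most $4n^2h(t)$ steps, each costing at most $C/h(t+n)=4/(Rh(t))$. False alarms thus cost at most $16n^4/R=1/n$ in total.

Postponing an attack to the next tooth cannot reduce its payoff, so consider an attack that starts at a tooth of cell $q$ in phase $t$. It starts within the first $h(t+1)$ steps of the cell and lasts at most $h(t+1)$ steps, so it ends within the cell. The level is at most $t+q$ with probability $q/n$. The expected payoff is therefore at most $1+n/R$, and
\[
\Lr\le2+2/n .
\]

\paragraph{2) Deterministic Defenses.}
Consider a schedule with loss less than $4$ and damage $Y$. It has fewer than $4n$ changes, so every phase $t$ contains a round with a constant level $\ell_t$. We have $\ell_t<t+n+1$, since otherwise a single cell would cost at least $h(t)C/h(t+n+1)=4$.

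Let $q$ be the largest element of $\{1,\dots,n-1\}$ with $n/q>Y$, which exists because $Y<4$. The schedule cannot lose a whole comb of weight $n/q$, so
\[
t+q<\ell_t<t+n+1\qquad\text{for all }t .
\]
One level can satisfy this for at most $n+1-q$ phases. The schedule therefore uses at least $n^2/(n+1-q)$ levels, and its changes cost at least $n/(n+1-q)-1/n$. This exceeds $4$ if $q=n-1$. Hence $q<n-1$, and $Y\ge n/(q+1)$ by the choice of $q$. The loss is at least
\[
\frac n{n+1-q}+\frac n{q+1}-\frac1n\ \ge\ \frac{4n}{n+2}-\frac1n .
\]
The last bound also holds for schedules with loss at least $4$. As $n$ grows, the gain is thus at least $2-o(1)$. \qed
\end{proof}

\subsection{Multiple Attack Types}

We now let the delay depend on the attack type.

\begin{theorem}\label{thm:types}
Among instances with $T\ge2$ timesteps and $K\ge1$ attack types, the largest gain for adaptive thresholds is
\[
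\Theta\Big(\sqrt{\log\big(1+\min\{K,\log T\}\big)}\Big).
\]
The upper bound holds for every $C_d$, and the lower bound holds with $C_d=0$.
\end{theorem}

We prove the two directions separately. The upper bound starts from a simpler relative of Lemma~\ref{lem:merge}.

\begin{lemma}\label{lem:quantile}
Given $n$ schedules and $1\le r\le n$, there is a schedule whose threshold is at most their $r$th smallest threshold at every step, and whose operating cost is at most $1/r$ times their total operating cost.
\end{lemma}

\begin{proof}
Altering one entry of a list replaces at most one element of the multiset of its $r$ smallest entries. Hence, the $r$ smallest thresholds of each step can be distributed among $r$ schedules that together have no more changes than the given schedules. They also pay no more for false alarms. Take the cheapest. \qed
\end{proof}

\begin{proposition}\label{prop:round}
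Let $M=\min\{K,\,8(1+\log T)\}$, and let $\beta$ be the least positive multiple of $8$ with $2^{\beta^2/8}\ge M$. Then $\Lr\ge L^*/(12\beta)$.
\end{proposition}

The square root arises as follows. After we spend $O(\beta)$ times the randomized operating cost, an attack that still does too much damage must be one that the randomized defense detects at $\Omega(\beta^2)$ different price scales. The cheapest of these is so cheap that we can afford it for every such attack.

\begin{proof}
Let the defense be uniform on $n$ schedules. An attack always collects the damage of its first step, so $\calD(k,\lambda)\le P$ for all $k$ and $\lambda$. The case $P=0$ is trivial, so assume $P>0$.

For each type, scan the horizon from left to right, and close a \emph{piece} as soon as its damage reaches $2P$. Every piece has damage in $[2P,3P)$. Group the pieces into consecutive \emph{blocks} of $2\beta$ pieces. Each block has damage less than $6\beta P$, and so does the remainder after the last block. A schedule \emph{guards} a block if the attack of that type starting at the block's first step is detected within the block. If all blocks are guarded, every attack meets at most two of these parts, so the damage is at most $12\beta P$. We will guard all blocks at an operating cost of at most $(4\beta+8)B\le12\beta B$.

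Let $\mu(k,\eta)=\Pr[\eta_k=\eta\ne\eta_{k+1}]$, with $\mu(T,\eta)=0$. Consider a piece $[s,t]$ of type $\lambda$. By Markov's inequality, with probability at least $1/2$ some $k\in[s,t]$ has $\delta(\eta_k,\lambda)\le k-s$. This inequality persists as long as the threshold stays the same, so it also holds at $t$ or just before a change. Therefore,
\begin{equation}\label{eq:piece}
\Pr[\delta(\eta_t,\lambda)\le t-s]+\sum_{k=s}^{t}\ \sum_{\eta:\,\delta(\eta,\lambda)\le k-s}\mu(k,\eta)\ \ge\ \frac12 .
\end{equation}

\paragraph{1) A Base Schedule.}
Apply Lemma~\ref{lem:quantile} with $r=\lceil n/4\rceil$. The resulting schedule costs at most $4B$. It guards every block containing a piece for which the first term of~\eqref{eq:piece} is at least $1/4$.

\paragraph{2) Probes Within a Price Class.}
A \emph{probe} with threshold $\eta$ at step $k$ replaces $\eta_k$ by $\min\{\eta_k,\eta\}$. It keeps guarded blocks guarded, and it raises the operating cost by at most the \emph{price} $c(\eta)+2C_d$. If some thresholds have price zero, probe every step with the smallest of them. Such thresholds then contribute nothing to the double sum in~\eqref{eq:piece} for any piece of an unguarded block.

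For an integer $j$, let class $j$ consist of the thresholds with price in $(2^{j-1},2^j]$. A probe of class $j$ uses the smallest threshold of that class. Higher classes have smaller thresholds. For a set $I$ of steps, let $\mu_j(I)$ be the sum of $\mu(k,\eta)$ over $k\in I$ and $\eta$ in class $j$, and let $W(I)=\sum_j2^j\mu_j(I)$. Then
\[
W([1,T])\le2\sum_{k,\eta}\mu(k,\eta)\big(c(\eta)+2C_d\big)\le4B .
\]
For each $j$, place a probe of class $j$ at every step $k$ at which $\lfloor\beta\mu_j([1,k])\rfloor$ increases. These probes cost at most $4\beta B$. Every interval $I$ with $\mu_j(I)\ge1/\beta$ now contains a probe of class $j$.

\paragraph{3) The Remaining Blocks.}
Let $[s_0,t_0]$ be a block of type $\lambda$ that is still unguarded, and let $d_j$ be the delay for $\lambda$ of a probe of class $j$. Such a probe anywhere in $[s_0+d_j,t_0]$ would guard the block, so $\mu_j([s_0+d_j,t_0])<1/\beta$.

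Split the block into two halves of $\beta$ pieces each, and let $H$ be a half with the smaller number of timesteps. Add up the double sums in~\eqref{eq:piece} over the pieces of $H$, and let $\nu_j$ be the contribution of class $j$. By Steps~1 and~2,
\[
\sum_j\nu_j\ge\beta/4,\qquad \nu_j\le\mu_j([s_0+d_j,t_0])<1/\beta .
\]
Let $j_0$ be the lowest class with $\nu_{j_0}>0$. The $\beta^2/8$ classes starting from $j_0$ contribute less than $\beta/8$. The higher classes thus contribute at least $\beta/8\ge1$, which gives
\begin{equation}\label{eq:cheap}
W(H)\ge2^{j_0+\beta^2/8}\ge M\,2^{j_0}.
\end{equation}

Since $\nu_{j_0}>0$, we have $d_{j_0}<|H|$. A probe of class $j_0$ at any step of the second half therefore guards the block. Let $2^a\le|H|<2^{a+1}$, and choose a multiple $g$ of $2^a$ among the first $|H|$ steps of the second half. The block requests a probe of class $j_0$ at $g$. Note that
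\[
H\subseteq J_{a,g}:=\{k\in[1,T]: |k-g|<4\cdot2^a\}.
\]
For each pair $(a,g)$, place only a probe of the highest class requested. This guards all remaining blocks.

We bound the cost of these probes in two ways using~\eqref{eq:cheap}. First, the sets $H$ of one type are disjoint, so the cost is at most $K\cdot4B/M$. Second, the probe for $(a,g)$ costs at most $W(J_{a,g})/M$. For each $a$, a step belongs to at most eight sets $J_{a,g}$, and $a$ takes at most $1+\log T$ values. The cost is thus also at most $8(1+\log T)\cdot4B/M$. One of the two bounds equals $4B$, so the three steps together cost at most $(4\beta+8)B$. \qed
\end{proof}

\begin{proposition}\label{prop:example}
Let $b\ge1$ be an integer. For all $T\ge2^{2^b}$ and $K\ge8^b$, there is an instance with $C_d=0$ in which $\Lr\le5/2$ and $L^*\ge\sqrt b/2-5/4$.
\end{proposition}

\begin{proof}
Let $n=2^b$, $\tau_0=0$, and $\tau_u=2^u$ for $u=1,\dots,n$. \emph{Slot} $u$ is the interval $(\tau_{u-1},\tau_u]$. The detector has sensitivities $j=0,\dots,b$, where sensitivity $j$ is the threshold $b-j$. Sensitivity $0$ has no false positives and has delay $T$ for every type, so it detects nothing. Sensitivity $j\ge1$ has false-positive rate $2^j/n$. We set $C=1/b$.

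There is a type for every tuple $(z,w_1,\dots,w_b)$ such that $1\le z\le n$, $w_1\le\dots\le w_b\le z$, and each $w_j$ is in $\{0,1,2,4,\dots,n\}$. The number of tuples is at most $n\binom{2b+1}{b}\le8^b$, and we repeat types to obtain exactly $K$. For such a type, sensitivity $j\ge1$ has delay $\tau_{z-w_j}$, which is nonincreasing in $j$.

For $z-w_b<u\le z$, let $j(u)$ be the least $j$ with $u>z-w_j$. The type causes damage $2^{-j(u)}$ at these steps $\tau_u$ and none elsewhere. With $w_0=0$, its total damage is
\begin{equation}\label{eq:total}
\sum_{j=1}^b2^{-j}(w_j-w_{j-1})\ \ge\ \frac12\sum_{j=1}^b2^{-j}w_j .
\end{equation}

\paragraph{1) A Randomized Defense.}
At each step $\tau_1,\dots,\tau_n$, independently draw a sensitivity that is at least $j$ with probability $2^{-j}$, for $j=1,\dots,b$. Use sensitivity $0$ elsewhere. Then $B\le n\sum_{j=1}^b2^{-j}\cdot2^j/(nb)=1$.

An attack starting after $\tau_n$ causes no damage, so consider one that starts in slot $v$. For each $u>v$ with positive damage at $\tau_u$, let $A_u$ be the event that the sensitivity at $\tau_u$ is at least $j(u)$. On this event, the delay is at most $\tau_{u-1}=\tau_u-\tau_{u-1}\le\tau_u-k_a$, so the attack is detected by $\tau_u$. The damage at $\tau_u$ equals $\Pr[A_u]$. By independence, the expected damage collected there is at most the probability that $A_u$ is the first of these events to occur. These probabilities sum to at most $1$, and slot $v$ adds at most $1/2$. Hence $P\le3/2$.

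\paragraph{2) Deterministic Defenses.}
Consider a schedule with operating cost $X$. Call a slot \emph{$j$-active} if the sensitivity is at least $j$ at one of its steps, and let $n_j$ be the number of such slots. A slot with highest sensitivity $i\ge1$ costs at least $2^i/(nb)$, so
\[
\sum_{j=1}^b2^jn_j\le2nbX .
\]
Let $g_j(z)$ be the largest $g\le z$ such that none of the slots $z-g+1,\dots,z$ is $j$-active. Cutting before each $j$-active slot divides the slots into at most $n_j+1$ runs. The $i$th slot $z$ of a run has $g_j(z)+1\ge i$. By convexity,
\[
\sum_{z=1}^n\big(g_j(z)+1\big)\ge\frac{n^2}{2(n_j+1)} .
\]
The Cauchy--Schwarz inequality and $\sum_j2^j\le2n$ now give
\[
\frac1n\sum_{z=1}^n\sum_{j=1}^b\frac{g_j(z)+1}{2^j}
\ge\frac n2\sum_{j=1}^b\frac1{2^j(n_j+1)}
\ge\frac{nb^2}{2(2nbX+2n)}\ge\frac b{4(X+1)} .
\]
Hence some $z$ satisfies $\sum_j2^{-j}g_j(z)\ge b/(4(X+1))-1$. Round each $g_j(z)$ down to the nearest element $w_j$ of $\{0,1,2,4,\dots,n\}$, so that $w_j\ge g_j(z)/2$. Since $g_j(z)$ is nondecreasing in $j$, the tuple $(z,w_1,\dots,w_b)$ is a type.

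Start an attack of this type at step~$1$. If a step $k\le\tau_z$ has sensitivity $j\ge1$, then its slot is at most $z-w_j$. Thus $k-1<\tau_{z-w_j}$, and this step does not detect the attack. The attack collects all of~\eqref{eq:total}, and the loss is at least
\[
X+\frac b{16(X+1)}-\frac14\ \ge\ \frac{\sqrt b}2-\frac54
\]
by the inequality of arithmetic and geometric means. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:types}]
The upper bound follows from Proposition~\ref{prop:round}, since $\beta\le8+\sqrt{8\log M}$. For the lower bound, apply Proposition~\ref{prop:example} with $b=\lfloor\min\{\log\log T,\frac13\log K\}\rfloor$. If $b\ge25$, the gain is at least $\sqrt b/10$. Otherwise, $\min\{K,\log T\}$ is bounded by a constant, and it suffices that every gain is at least~$1$. \qed
\end{proof}

The rounding in Proposition~\ref{prop:round} is also useful to a defender who does not randomize.

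\begin{corollary}\label{cor:algo}
Given rational data and an explicit list of thresholds and types, a schedule with loss at most $12\beta L^*$ can be computed in polynomial time, for any number of types.
\end{corollary}

\begin{proof}
We may assume that $T\ge2$ and that some damage is positive. As in~\cite{source}, try every damage sum over an interval as the value of $P$. There are at most $KT^2$ such sums, and we keep those with $P\ge\max\calD$. For each $P$, form the pieces and solve a linear program whose variables are the probabilities $\Pr[\eta_k=\eta,\eta_{k+1}=\eta']$. It requires consistent marginals and~\eqref{eq:piece} for all pieces, and it minimizes the expected operating cost $B$.

Every solution is realized by a Markov chain, and the rounding above uses only~\eqref{eq:piece} and $\calD\le P$. For Step~1, a shortest-path computation finds the cheapest schedule that stays at or below the lower quartile of every marginal. Steps~2 and~3 are explicit. We obtain a schedule with loss at most $12\beta(B+P)$. When $P$ is the damage of an optimal schedule, that schedule is feasible for the program, so $B+P\le L^*$. Return the best schedule found. \qed
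\end{proof}

\section{Numerical Illustration}

The bounds turn a deterministic optimum into a guarantee about all randomized defenses. For a water network with $C=8$, Ghafouri et al.~\cite{source} report an optimal fixed-threshold loss of $181.86$. Given this value, Proposition~\ref{prop:fixed} shows that no random fixed threshold has loss below $114.9$. For $C_d=10$, they report an optimal adaptive loss of $138.88$, so by Theorem~\ref{thm:upper} no randomized defense has loss below $46.2$.

In the other direction, the instance of Theorem~\ref{thm:two} with $n=100$ has a gain above $1.93$. Our extremal instances have very long horizons. They establish worst-case limits and do not predict the gain in a particular plant.

\section{Related Work}

The game and the lag recursion are due to Ghafouri et al.~\cite{source}, who list randomized thresholds as future work. The journal version~\cite{journal} adds attack types and solves the deterministic problem by a dynamic program that is exponential in their number. Corollary~\ref{cor:algo} gives up exactness in return for polynomial time. The closest work on randomized thresholds is by Umsonst et al.~\cite{umsonst}. They model one period with a constant threshold as a Bayesian game, characterize when a moving target defense exists, and compute it by linear programming.

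Letchford et al.~\cite{letchford} study the ratio between mixed and pure commitment in other classes of games. Randomized timing is also a classical subject in inspection games. Diamond~\cite{diamond} finds minimax policies for a given number of unobservable inspections, and Cohen et al.~\cite{cohen} compare stochastic and deterministic probe schedules for network failures. These models do not have a detector whose delay can be reconfigured at a cost.

Several of our tools come from approximation algorithms. Trading cost against a penalty by a cutoff $p$ follows the rounding of Bienstock et al.~\cite{bienstock} for prize-collecting problems. The random cutoff in Proposition~\ref{prop:fixed} is an idea of Goemans; see~\cite{ws}. Guarding time intervals by stretches of constant threshold resembles priority line cover, for which Chakrabarty et al.~\cite{cgk} bound the integrality gap by~$2$. Lemma~\ref{lem:merge} loses only a factor $1+\theta$, which is what makes Theorem~\ref{thm:upper} sharp as $\theta\to0$. Step~2 of Proposition~\ref{prop:round} is a form of the standard grouping-and-scaling technique, also used in~\cite{cgk}.

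\section{Concluding Remarks}

We bounded how far randomization can improve optimal detection thresholds against an attacker who does not observe the draw. The largest gain is $e/(e-1)$ for fixed thresholds. For adaptive thresholds with one delay function and $\theta\le\theta_0$, where $0<\theta_0\le1$, it lies between $2$ and $2+\theta_0$. With arbitrarily many delay functions, it has order $\sqrt{\log\log T}$.

Three questions remain open. First, with one attack type and no restriction on $\theta$, we have only placed the largest gain in $[2,3]$. Second, with one type and $C_d=0$, we have an upper bound of $2$ but no matching example. Third, an attacker who watches false alarms can learn about the draw, and we do not know how much of the gain survives.

\end{document}
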